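\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined]{algorithm2e}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{;}{a}{}{,}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vd}{\bm{d}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vX}{\bm{X}}
\newcommand{\vl}{\bm{\lambda}}
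\newcommand{\vxi}{\bm{\xi}}
\newcommand{\vze}{\bm{\zeta}}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Control of Multiclass Queueing Networks:\\
The Fluid Policy Is Exactly Optimal at Almost All States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the optimal policy of a Markovian multiclass queueing network agrees with the optimal policy of its fluid model at almost all states. For every open network with deterministic routing, positive linear holding costs and load below one, there are finitely many hyperplanes through the origin with the following property: at each state $\vx$ whose distance from them is at least $C|\vx|^{4/5}$, every optimal action is an optimal fluid control. No convexity, switching structure or nondegeneracy is assumed, and the exponent cannot be reduced below $1/2$. For generic costs, one finite decision tree with hyperplane splits therefore gives the exact optimal action of the stochastic network on a set of states of density one. Furthermore, the agreement sets in at queue lengths that are polynomial in the network parameters. In that range, linear programs of polynomial size find the exact optimal action at all but any prescribed fraction of the states.
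\end{abstract}

\section{Introduction}
\label{sec:intro}

Multiclass queueing networks describe systems, such as wafer fabrication lines, in which jobs of several types visit a sequence of shared servers \citep{Kumar93}. Their central control problem is to decide which class each server should process in order to minimize holding costs. With Poisson arrivals and exponential service times this is a Markov decision process, but little is known about its solution. A related problem for closed networks is EXP-complete \citep{PT99}. Switching curves have been established for particular topologies by showing that value iteration preserves convexity or submodularity \citep{Hajek84,WS87}. No such invariant is known for general networks.

Multiclass fluid queueing networks (MFQNETs) replace the random arrivals and services by their mean flows, and their control is much better understood. \citet{ABR95} solve small MFQNETs and find linear switching curves. \citet{Pullan95}, \citet{Weiss08} and \citet{SW15} describe the optimal trajectories, and \citet{FS05} approximate them in polynomial time. \citet{BK23} describe the optimal policy of a general MFQNET by hyperplanes through the origin. They learn this policy using Optimal Classification Trees with hyperplane splits (OCT-H) \citep{BD17}, and report perfect test accuracy on networks with up to 99 classes.

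The fluid policy matters mainly for what it says about the stochastic network. The known general links between the two models concern costs and scaled trajectories. Under fluid scaling the optimal cost converges to the fluid cost, and policies that track a fluid trajectory are asymptotically optimal \citep{Meyn97,Bauerle00,Bauerle02,Maglaras00}. Finer approximations, such as those of \citet{BGH20} under an ellipticity condition, also bound costs. These results do not identify the optimal action at any given state. With $N$ jobs present, one wrong decision costs $O(N)$, whereas the fluid approximation of the cost can be off by order $N^{3/2}$.

Numerical studies have long suggested that the two policies themselves are close \citep{ABR95,Meyn97,CPM03}. The nearest theoretical work that we know is that of \citet{Veatch01}, who obtains the asymptotic slopes of the switching surfaces of an arrival routing problem from its fluid model. For a general network, it was not known whether the optimal policy has switching surfaces even asymptotically. Convergence of costs does not exclude, for instance, that the optimal action depends on the parities of the queue lengths at arbitrarily large states.

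In this paper, we show that the fluid hyperplanes describe the optimal policy of the stochastic network itself. We make the following contributions.
\begin{enumerate}
\item We prove that every optimal action at a state $\vx$ is an optimal fluid control, unless $\vx$ is within $C|\vx|^{4/5}$ of one of finitely many hyperplanes through the origin (Theorem \ref{th:main}). The exponent improves to $3/4$ when the queues have comparable lengths. When some queues are short or empty, the result still ranks the decisions that involve only long queues.
\item We prove that the marginal cost of one job converges to the gradient of the fluid value function, with a rate, at every state away from these hyperplanes (Theorem \ref{th:gradient}).
\item We deduce that, for generic costs, a finite tree with hyperplane splits gives the exact optimal action on a set of states of density one (Corollary \ref{cor:tree}).
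\item We show that the agreement holds at most states as soon as the queue lengths are polynomial in the network parameters (Theorem \ref{th:poly}). This yields an algorithm that finds exact optimal actions without solving the Markov decision process (Corollary \ref{cor:alg}).
\item We show that the two policies can disagree at distance of order $|\vx|^{1/2}$ from the hyperplanes (Proposition \ref{prop:lower}).
\end{enumerate}

Our approach is to show that the marginal costs, observed along the optimal stochastic trajectory, nearly satisfy the optimality conditions of the fluid problem. The view of a stochastic costate as a semimartingale goes back to \citet{Bismut73}. The difficulty here is that the state space is a lattice, the value function is not known to be convex, and the noise is degenerate. We overcome it with a weighted job-removal argument, related in spirit to the phantom customers of \citet{BV92}, and with a quadratic penalization borrowed from the theory of viscosity solutions \citep{CIL92}.

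Section \ref{sec:background} defines the two control problems and collects their basic properties. Section \ref{sec:main} contains the theoretical results, the algorithm and two examples. Section \ref{sec:conclusion} concludes.

\paragraph{Notational conventions}
Vectors and matrices are in boldface, and $[n]=\{1,\dots,n\}$. We write $\ve$ for the all-ones vector and $\ve_i$ for the $i$th unit vector, with $\ve_0=\bm0$. The $\ell^1$ norm is $|\cdot|$ and the Euclidean norm is $\|\cdot\|$. For $S\subseteq[n]$, $\R^S$ is the space of vectors supported on $S$, and $\vx_S$ is the projection of $\vx$ onto it. We put $\Delta_{\vb}f(\vx)=f(\vx+\vb)-f(\vx)$. The letters $C$ and $K$ denote positive constants that may change at each occurrence. A constant $C$ depends only on the network. A constant $K$ is moreover bounded by a universal polynomial in the parameter $\kappa$ defined in \eqref{eq:kappa}.

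\section{Background}
\label{sec:background}

We first review the fluid problem and its optimal policy. We then define the stochastic problem and its optimal actions.

\subsection{Optimal Control of MFQNETs}

There are $n$ classes and $m\le n$ servers. Class $i$ has server $s(i)$, service rate $\mu_i>0$, external arrival rate $\lambda_i\ge0$ and holding cost $c_i>0$. After service it becomes class $\nu(i)$, where $\nu(i)=0$ means that it leaves. Every route eventually leaves. Let
\[
\va_i=\ve_{\nu(i)}-\ve_i,\qquad \vd_i=\mu_i\va_i .
\]
Let $\bm A$ have columns $\vd_1,\dots,\vd_n$, and let $\bm D$ be the $m\times n$ incidence matrix of servers and classes. Then $-\bm A^{-1}\ge\bm 0$. The $(j,i)$ entry of $\bm W=-\bm D\bm A^{-1}$ is the mean service time that a class $i$ job still requires from server $j$. We assume that the load $\rho=\max_j[\bm W\vl]_j$ is below one, and put
\begin{equation}\label{eq:kappa}
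\kappa=\max_{i\in[n]}\max\{n,\ (1-\rho)^{-1},\ \lambda_i,\ \mu_i,\ \mu_i^{-1},\ c_i,\ c_i^{-1}\}.
\end{equation}
The fluid value function is
\begin{equation}\label{eq:fluid}
V(\vx)=\min\Big\{\int_0^\infty\vc^\top\vz(t)\,dt:\ \dot\vz=\bm A\vu+\vl,\ \ \bm D\vu\le\ve,\ \ \vu,\vz\ge\bm0,\ \ \vz(0)=\vx\Big\}.
\end{equation}

The following lemma is essentially known \citep{Pullan95,Weiss08,SW15,BK23}. We include a proof, along the lines of Pullan's argument, because we need this form of it for degenerate networks too.

\begin{lemma}\label{lem:fluid}
The function $V$ is convex and homogeneous of degree two, and $V(\vx)\le K|\vx|^2$. An optimal trajectory exists and is empty from time $\kappa^5|\vx|$ on. The orthant $\R^n_+$ is a finite union of polyhedral cones, on each of which $V$ is a quadratic form.
\end{lemma}

\begin{proof}
Convexity follows from linearity of the problem, and homogeneity from the scaling $\vz(t)\mapsto\theta\vz(t/\theta)$. For $T=\kappa^3|\vx|$, the control $-\bm A^{-1}(\vl+\vx/T)$ is feasible and moves $\vx$ to $\bm0$ on a straight line. The control $-\bm A^{-1}\vl$ keeps it there. Hence $V(\vx)\le\kappa^4(\vc^\top\vx)^2/2$. An optimal trajectory $\vz$ exists by the Arzel\`a--Ascoli theorem and Fatou's lemma. Along it, $\sqrt V$ decreases at rate $\vc^\top\vz/(2\sqrt V)\ge1/(\sqrt2\kappa^2)$ until it vanishes, which bounds the emptying time.

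Let $\mathcal F=\{\bm A\vu+\vl:\vu\ge\bm0,\ \bm D\vu\le\ve\}$. Let $F$ be the set of all vertices of the intersections of $\mathcal F$ with the $2^n$ closed orthants, and let $\Sigma=\{\vc^\top\vf:\vf\in F\}$. Replacing a piece of $\vz$ by its chord preserves feasibility. Therefore $\psi=\vc^\top\vz$ is convex.

We claim that $\psi'(t)\in\Sigma$ whenever the derivative exists. Suppose not, and let $\vf=(\vz(t+\delta)-\vz(t))/\delta\in\mathcal F$. For some $g>0$ and all small $\delta$, the number $\vc^\top\vf$ is at distance at least $g$ from $\Sigma$. Write $\vf$ as a convex combination $\sum_l\theta_l\vf_l$ of elements of $F$ from one orthant. On $[t,t+\delta]$, use the velocities $\vf_l$ for durations $\theta_l\delta$, in increasing order of $\vc^\top\vf_l$. Every coordinate moves monotonically, so this path is feasible. Its cost rate is convex and lies at least $g\delta/2$ below the chord of $\psi$ at some time. It thus saves at least $g\delta^2/4$ over the chord, whereas $\vz$ saves $o(\delta^2)$. This contradiction proves the claim.

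Let $\sigma_1<\dots<\sigma_p$ be the negative elements of $\Sigma$, and let $\sigma_{p+1}=0$. By the claim, $\psi(t)=\sum_l(\sigma_{l+1}-\sigma_l)(t_l-t)^+$ for some $0=t_0\le t_1\le\dots\le t_p$. Using chords between these times, we see that $V(\vx)$ is the minimum of $\frac12\sum_l(\sigma_{l+1}-\sigma_l)t_l^2$ over such times and over $\vz_0,\dots,\vz_p\ge\bm0$, subject to
\[
\vz_0=\vx,\quad \vz_p=\bm0,\quad \vz_l-\vz_{l-1}\in(t_l-t_{l-1})\mathcal F,\quad \vc^\top(\vz_l-\vz_{l-1})=\sigma_l(t_l-t_{l-1}).
\]
This is a convex quadratic program with $\vx$ on the right-hand side. The finite optimal value of such a program is a polynomial of degree at most two on each of finitely many polyhedra covering its domain \citep[Proposition 11.32]{RW98}. Near the origin these polyhedra coincide with cones, and homogeneity completes the proof.
\end{proof}

\subsection{The Fluid Policy}
\label{sec:policy}

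The \emph{options} of a server are its classes together with idling. Idling is denoted by $0$, and we put $\vd_0=\bm0$. The \emph{fluid index} of option $k$ is
\[
r_k(\vx)=\vd_k^\top\nabla V(\vx).
\]
In the interior of a cone of Lemma \ref{lem:fluid}, dynamic programming gives
\begin{equation}\label{eq:hjb}
\min\{\nabla V(\vx)^\top(\bm A\vu+\vl):\vu\ge\bm0,\ \bm D\vu\le\ve\}=-\vc^\top\vx .
\end{equation}
The minimizers are the \emph{optimal fluid controls} at $\vx$. They assign each server to its options of least index.

We also consider the faces of the orthant. Fix a nonempty $S\subseteq[n]$, and call option $k$ \emph{visible in $S$} if $\vd_k\in\R^S$. Thus idling is always visible, and class $k$ is visible if $k\in S$ and $\nu(k)\in S\cup\{0\}$. By Lemma \ref{lem:fluid}, $\R^S_+$ is covered by finitely many $|S|$-dimensional polyhedral cones on which $V$ is quadratic. On each of them, the gradient of $V$ within $\R^S$ defines the visible indices as linear forms. Let $\mathcal H_S$ consist of the following hyperplanes of $\R^S$:
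\begin{itemize}
\item the coordinate hyperplanes and the spans of the facets of these cones;
\item the kernels of the nonzero forms $r_k-r_l$, for all these cones and all visible options $k,l$ of a common server.
\end{itemize}
These hyperplanes cut $\R^S_+$ into relatively open \emph{cells}. On each cell, $V$ is quadratic and the ranking of each server's visible options is constant. Let $\dist_S(\vx)$ be the $\ell^1$ distance from $\vx_S$ to the union of $\mathcal H_S$. We omit the subscript when $S=[n]$.

Two options can be tied on a whole cell. This is governed by
\[
\gamma=\min\{|\vc^\top(\vd_k-\vd_l)|:\ k\ne l\text{ are options of the same server}\}.
\]
We have $\gamma>0$ exactly when the numbers $\mu_i(c_i-c_{\nu(i)})$, with $c_0=0$, are nonzero and distinct at each server. This holds for generic costs.

\begin{lemma}\label{lem:ties}
On a cell of $\mathcal H$, the Hessian $\bm H$ of $V$ satisfies $\vd^\top\bm H\vd\ge(\vc^\top\vd)^2/K$ for every $\vd$. In particular, if $\gamma>0$, the optimal fluid control on each cell is unique.
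\end{lemma}

\begin{proof}
One velocity $\vf=\bm A\vu+\vl$ attains \eqref{eq:hjb} throughout the cell. Hence $\bm H\vf=-\vc$. Since $\bm H$ is positive semidefinite,
$(\vc^\top\vd)^2\le(\vd^\top\bm H\vd)(\vf^\top\bm H\vf)$, and $\vf^\top\bm H\vf=-\vc^\top\vf\le K$. A tie between $k$ and $l$ on the cell means $\bm H(\vd_k-\vd_l)=\bm0$, which forces $\vc^\top(\vd_k-\vd_l)=0$.
\end{proof}

\subsection{Optimal Control of the Stochastic Network}

The stochastic network has independent Poisson arrivals and exponential service times. Preemption and idling are allowed. An \emph{action} at a state $\vx\in\mathbb Z^n_+$ is a vector $\vu\in\{0,1\}^n$ with $\bm D\vu\le\ve$ and $\vu\le\vx$. Its generator is
\[
\cL_{\vu}f=\sum_i\lambda_i\Delta_{\ve_i}f+\sum_{k:\,u_k=1}\mu_k\Delta_{\va_k}f .
\]
Let $v_\beta(\vx)$ be the optimal holding cost with discount rate $\beta$. Following the vanishing discount approach \citep{Sennott99}, let $(\eta,h)$ be any pointwise limit of $(\beta v_\beta(\bm0),\,v_\beta-v_\beta(\bm0))$ along a sequence $\beta\downarrow0$. None of our constants depends on the choice of this limit. The \emph{marginal cost} of a class $i$ job is
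\[
y_i(\vx)=h(\vx+\ve_i)-h(\vx),\qquad y_0=0 .
\]

\begin{lemma}\label{lem:apriori}
Such limits exist, and each of them satisfies the optimality equation
\begin{equation}\label{eq:acoe}
\eta=\vc^\top\vx+\min_{\vu}\cL_{\vu}h(\vx).
\end{equation}
Moreover, $0\le\eta\le K$, $h\ge0$, $|\vx|^2\le K(1+h(\vx))$, and
\[
0\le y_i(\vx)\le K\sqrt{1+h(\vx)},\qquad \sqrt{1+h(\vx)}\le K(1+|\vx|).
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:apriori}. Existence is known \citep{Meyn97,Bauerle02}; the appendix also supplies the polynomial constants.
\end{proof}

An \emph{optimal action} at $\vx$ is a minimizer in \eqref{eq:acoe}. A policy that always takes optimal actions attains the optimal average cost $\eta$ \citep{Sennott99}. Also, an action that is discount optimal at $\vx$ for arbitrarily small $\beta$ is an optimal action for some limit $(\eta,h)$. Optimal actions assign each server to an available option of least \emph{stochastic index}, where $R_0=0$ and
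\begin{equation}\label{eq:index}
R_k(\vx)=\mu_k\Delta_{\va_k}h(\vx)=\vd_k^\top\vy(\vx-\ve_k)\qquad(x_k\ge1).
\end{equation}

\section{Exact Optimality of the Fluid Policy}
\label{sec:main}

We first compare the two policies state by state. We then prove an averaged comparison with polynomial constants and derive an algorithm from it. Two examples close the section.

\subsection{Theoretical Results}
\label{sec:theory}

Fix a stationary policy $\vu^*$ that takes an optimal action at every state. Let $\vX_t$ be the resulting Markov chain, started from $\vx$. Its jumps $\vb$ are the vectors $\ve_i$ and the vectors $\va_k$ of the classes being served. We denote their rates by $q_{\vb}(\vx)$. The total rate is at most $\Lambda=\sum_i(\lambda_i+\mu_i)$. The generator $\cL=\sum_{\vb}q_{\vb}\Delta_{\vb}$ satisfies $\cL h=\eta-\vc^\top\vx$. Since $h\ge0$, Dynkin's formula gives
\begin{equation}\label{eq:cost}
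\E\int_0^T\vc^\top\vX_t\,dt\le h(\vx)+\eta T .
\end{equation}
Define
\[
\pi_i(\vx)=c_i+\cL y_i(\vx),\qquad J(\vx)=\Big(\sum_i\sum_{\vb}q_{\vb}(\vx)\big(\Delta_{\vb}y_i(\vx)\big)^2\Big)^{1/2}.
\]
By the Cauchy--Schwarz inequality, $\sum_i\sum_{\vb}q_{\vb}|\Delta_{\vb}y_i|\le KJ$.

A fluid costate satisfies $\dot\vy=-\vc+\bm\pi$ with $\bm\pi\ge\bm0$. The next lemma shows that the marginal costs do so in expectation. It also shows that their jumps are small on average, although a single jump may be as large as the marginal cost itself.

\begin{lemma}\label{lem:energy}
We have $\bm\pi\ge\bm0$. If $N\ge1+|\vx|$ and $\tau$ is a stopping time with $\E\tau^2\le N^2$, then
\[
\E\int_0^\tau J(\vX_t)^2dt\le KN^2,\qquad \E\int_0^\tau J(\vX_t)\,dt\le KN^{3/2},\qquad \E\Big(\int_0^\tau\pi_i(\vX_t)\,dt\Big)^2\le KN^2 .
\]
\end{lemma}

\begin{proof}
The action $\vu^*(\vx)$ is available at $\vx+\ve_i$. Hence $\eta\le\vc^\top\vx+c_i+\sum_{\vb}q_{\vb}(\vx)\Delta_{\vb}h(\vx+\ve_i)$. Subtracting \eqref{eq:acoe} at $\vx$ gives $\pi_i(\vx)\ge0$.

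Let $M$ be $|\vx|$ plus the number of external arrivals by time $\tau$. Then $\E M^2\le KN^2$, and $0\le y_i(\vX_t)\le K(1+M)$ for $t\le\tau$. We have
\[
\cL(y_i^2)=2y_i\,\cL y_i+\sum_{\vb}q_{\vb}(\Delta_{\vb}y_i)^2\ge-2c_iy_i+\sum_{\vb}q_{\vb}(\Delta_{\vb}y_i)^2 .
\]
Sum over $i$, apply Dynkin's formula at $\tau\wedge t$, and let $t\to\infty$. This gives
\[
\E\int_0^\tau J^2\,dt\le K\,\E[(1+M)^2+\tau(1+M)]\le KN^2 .
\]
The second bound follows by Cauchy--Schwarz. Finally, $\int_0^\tau\pi_i\,dt$ differs from $y_i(\vX_\tau)-y_i(\vx)+c_i\tau$ by a stopped martingale whose second moment is at most $\E\int_0^\tau J^2dt$. This gives the third bound.
\end{proof}

Small jumps make the marginal costs nearly feasible for the dual of Problem \eqref{eq:fluid}. The following lemma is the resulting weak duality inequality.

\begin{lemma}\label{lem:dual}
For every state $\vx$ and every $\vz\in\R^n_+$,
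\[
\vy(\vx)^\top\vz\le V(\vz)+h(\vx)+K(1+|\vx|+|\vz|)^{3/2}.
\]
\end{lemma}

\begin{proof}
Let $R^*_j(\vx)\le0$ be the stochastic index of the option that $\vu^*(\vx)$ assigns to server $j$. Then \eqref{eq:acoe} reads $\eta=\vc^\top\vx+\vl^\top\vy(\vx)+\sum_jR_j^*(\vx)$.

Let $k$ be any class of server $j$, possibly empty. At the state $\vx+\ve_k$, let server $j$ process class $k$, and let the other servers follow $\vu^*(\vx)$. Use this action in \eqref{eq:acoe} at $\vx+\ve_k$, and subtract \eqref{eq:acoe} at $\vx$. By \eqref{eq:index},
\[
0\le c_k+{\sum_{\vb}}'q_{\vb}(\vx)\Delta_{\vb}y_k(\vx)+\vd_k^\top\vy(\vx)-R_j^*(\vx),
\]
where the sum omits the service at server $j$. Hence $\vd_k^\top\vy(\vx)\ge R^*_j(\vx)-K(1+J(\vx))$. The same is true for $k=0$. Therefore every $\vu\ge\bm0$ with $\bm D\vu\le\ve$ satisfies
\begin{equation}\label{eq:hamiltonian}
\vy(\vx)^\top(\bm A\vu+\vl)\ge\eta-\vc^\top\vx-K(1+J(\vx)).
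\end{equation}

Let $\vz(t)$ be an optimal fluid trajectory from $\vz$, and let $T=\kappa^5|\vz|$, so that $\vz(T)=\bm0$. The function $\bar\vy(t)=\E\vy(\vX_t)$ has derivative at least $-\vc$ by Lemma \ref{lem:energy}. Using $\vz(t)\ge\bm0$ and \eqref{eq:hamiltonian},
\[
\frac{d}{dt}\,\bar\vy(t)^\top\vz(t)\ge-\vc^\top\vz(t)+\E\big[\eta-\vc^\top\vX_t-K(1+J(\vX_t))\big]
\]
for almost every $t$. Integrate over $[0,T]$ and apply \eqref{eq:cost} and Lemma \ref{lem:energy}.
\end{proof}

A first consequence is a quantitative form of the known convergence of the costs.

\begin{lemma}\label{lem:value}
For every state, $|h(\vx)-V(\vx)|\le K|\vx|^{3/2}$. Moreover, $V$ is nondecreasing and satisfies $|V(\vz)-V(\vz')|\le K(|\vz|+|\vz'|)\,|\vz-\vz'|$ on $\R_+^n$.
\end{lemma}

\begin{proof}
Let $N=|\vx|\ge1$ and $T=N^{3/2}$. The path $\bar\vx(t)=\E\vX_t$ is feasible for Problem \eqref{eq:fluid}. By \eqref{eq:cost}, there is a time $t\le T$ with $|\bar\vx(t)|\le K\sqrt N$. Hence $V(\vx)\le h(\vx)+\eta T+V(\bar\vx(t))\le h(\vx)+KN^{3/2}$.

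For the other direction, let $\bm P_\theta$ have independent Poisson entries with means $\theta x_i$, and let $\phi(\theta)=\E h(\bm P_\theta)$. Then $\phi'(\theta)=\E\,\vy(\bm P_\theta)^\top\vx$. Apply Lemma \ref{lem:dual} at the state $\bm P_\theta$ with $\vz=\theta\vx$. For $\theta\ge1/N$ we obtain
\[
\theta\phi'(\theta)\le\theta^2V(\vx)+\phi(\theta)+K(\theta N)^{3/2},\qquad\text{so}\qquad \big(\phi(\theta)/\theta\big)'\le V(\vx)+KN^{3/2}\theta^{-1/2}.
\]
Since $\phi(1/N)\le K$, integration over $[1/N,1]$ gives $\phi(1)\le V(\vx)+KN^{3/2}$. By Lemma \ref{lem:apriori},
\begin{equation}\label{eq:lip}
|h(\vx)-h(\vx')|\le K(1+|\vx|+|\vx'|)\,|\vx-\vx'| .
\end{equation}
As $\E\|\bm P_1-\vx\|^2=N$, we get $|\phi(1)-h(\vx)|\le KN^{3/2}$. This proves the first claim. Since $V$ is continuous, it follows that $V(\vz)=\lim_{N\to\infty}h(\lfloor N\vz\rfloor)/N^2$. The other claims now follow from $\vy\ge\bm0$ and \eqref{eq:lip}.
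\end{proof}

The remaining optimality condition is complementary slackness, $\bm\pi^\top\vx=0$. Its proof requires removing a job instead of adding one. This is harder, because the smaller system cannot imitate the larger one while the removed job is in service. Define the second differences
\[
Z_i(\vx)=h(\vx+\ve_i)-2h(\vx)+h(\vx-\ve_i)\qquad(x_i\ge1).
\]
We put $Z_i(\vx)=0$ if $x_i=0$, and $Z_0=0$.

\begin{lemma}\label{lem:slack}
Let $\vx$ be a state with $N=|\vx|\ge1$.
\begin{enumerate}
\item[{\bf (a)}] If $x_i\ge1$, then $Z_i(\vx)\le CN/\sqrt{x_i}$.
\item[{\bf (b)}] $\vy(\vx)^\top\vx\ge2h(\vx)+\sum_ix_iZ_i(\vx)-CN^{3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a stopping time.}
Let $U=\sqrt{1+h}$. By Lemma \ref{lem:apriori}, the jumps of $U$ are bounded. By concavity of the square root, $\cL U(\vz)\le(\eta-\vc^\top\vz)/(2U(\vz))\le-1/C$ whenever $|\vz|$ exceeds some constant $C_1$. Let $\tau$ be the first time at which $|\vX_t|\le C_1$. For a small constant $\theta>0$, Taylor expansion gives $\cL e^{\theta U}\le-e^{\theta U}/C$ on the same set of states. Hence $\Prob(\tau>t)\le\exp(CN-t/C)$. With $M$ equal to $N$ plus the number of external arrivals by time $\tau$, it follows that
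\[
\E\tau^4+\E M^4\le CN^4 .
\]
Lemma \ref{lem:energy} therefore applies with $CN$ in place of $N$. The processes below and their drifts are bounded by $CM^2$ up to time $\tau$, which justifies Dynkin's formula at $\tau$.

\emph{Step 2: two identities.}
Let $z_k\ge1$, $\vz'=\vz+\va_k$ and $\nu=\nu(k)$. Since $\vz'+\ve_k=\vz+\ve_\nu$,
\begin{equation}\label{eq:id1}
h(\vz')-h(\vz)=y_\nu(\vz)-y_k(\vz').
\end{equation}
Since $\vz'-\ve_\nu=\vz-\ve_k$, we also have $Z_\nu(\vz')-Z_k(\vz)=y_\nu(\vz')-y_k(\vz)-h(\vz')+h(\vz)$. Substituting \eqref{eq:id1} gives
\begin{equation}\label{eq:id2}
Z_\nu(\vz')-Z_k(\vz)=\Delta_{\va_k}y_\nu(\vz)+\Delta_{\va_k}y_k(\vz).
\end{equation}

Let $\Phi(\vz)=\vy(\vz)^\top\vz$. Then $\cL\Phi(\vz)=\vz^\top(\bm\pi(\vz)-\vc)+\sum_{\vb}q_{\vb}\,\vb^\top\vy(\vz+\vb)$. The difference $\vb^\top\vy(\vz+\vb)-\Delta_{\vb}h(\vz)$ equals $\Delta_{\vb}y_i(\vz)$ if $\vb=\ve_i$. By \eqref{eq:id1}, it equals $\Delta_{\vb}y_{\nu(k)}(\vz)$ if $\vb=\va_k$. Using $\cL h=\eta-\vc^\top\vz$, we get $\cL(\Phi-2h)\le\vz^\top\bm\pi-\eta+KJ$. Dynkin's formula and Lemma \ref{lem:energy} give
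\begin{equation}\label{eq:euler}
\vy(\vx)^\top\vx-2h(\vx)\ge-\E\int_0^\tau\vX_t^\top\bm\pi(\vX_t)\,dt-CN^{3/2}.
\end{equation}

\emph{Step 3: weighted jobs.}
Generate the chain from a Poisson clock of rate $\Lambda$. Each tick is a class $i$ arrival with probability $\lambda_i/\Lambda$, and a potential class $k$ completion with probability $\mu_k/\Lambda$. A potential completion has no effect unless its class is being served. Keep each class in first-in first-out order. The first job of a class being served is \emph{in service}, and all other jobs present are \emph{waiting}.

Give each job $\alpha$, including those yet to arrive, a weight $L_\alpha(t)$ that starts at $1$. At each tick that finds $\alpha$ in service in class $k$, multiply its weight by $\Lambda/\mu_k$ if the tick completes that service, and by $0$ otherwise. Each weight is a martingale. It changes at most $n$ times and is bounded by $C$. Define
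\[
\Psi_\alpha(t)=L_\alpha(t)\,Z_{k_\alpha(t)}(\vX_t),
\]
where $k_\alpha(t)$ is the class of $\alpha$, or $0$ if $\alpha$ is not in the network. We bound the drift of $\Psi_\alpha$ when $\vX_t=\vz$. It is zero except in the following three cases.

\begin{itemize}
\item \emph{The job is waiting in class $k$.} Then $\vu^*(\vz)$ is available at $\vz-\ve_k$. Comparing \eqref{eq:acoe} at $\vz-\ve_k$ and at $\vz$ shows that $h(\cdot-\ve_k)-h$ has drift at least $c_k$. Adding the drift of $y_k$ gives $\cL Z_k(\vz)\ge\pi_k(\vz)$. The next tick changes neither the class nor the weight of the job. So the drift of $\Psi_\alpha$ is at least $L_\alpha\pi_k(\vz)\ge0$.

\item \emph{The job is in service in class $k$ and has positive weight.} After the next tick, $\Psi_\alpha$ has conditional mean $L_\alpha Z_{\nu(k)}(\vz+\va_k)$. By \eqref{eq:id2}, its drift is
\[
\Lambda L_\alpha\big(Z_{\nu(k)}(\vz+\va_k)-Z_k(\vz)\big)\ge-CJ(\vz).
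\]

\item \emph{The job is the next external arrival to class $i$.} Its drift is $\lambda_iZ_i(\vz+\ve_i)=\lambda_i\Delta_{\ve_i}y_i(\vz)\ge-CJ(\vz)$.
\end{itemize}
At any time, at most $m+n$ jobs are in the last two cases. Also, $\sum_\alpha|\Psi_\alpha(\tau)|\le C$.

To prove (a), sum over the $x_i$ jobs that start in class $i$. Let $I(t)$ indicate that one of them is in service with positive weight. Each tick that occurs while $I=1$ changes one of their weights. Hence $\Lambda\,\E\int_0^\infty I\,dt\le nx_i$. By Dynkin's formula, Cauchy--Schwarz and Lemma \ref{lem:energy},
\[
x_iZ_i(\vx)\le C+C\,\E\int_0^\tau I(t)J(\vX_t)\,dt\le CN\sqrt{x_i}.
\]
This is (a). Summing instead over all jobs gives
\begin{equation}\label{eq:weighted}
\sum_ix_iZ_i(\vx)+\E\int_0^\tau\sum_k\widetilde X_k(t)\,\pi_k(\vX_t)\,dt\le CN^{3/2},
\end{equation}
where $\widetilde X_k(t)$ is the total weight of the jobs waiting in class $k$.

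\emph{Step 4: removing the weights.}
The jobs of \emph{source} $i$ are those that start in class $i$, ranked in queue order, followed by the external arrivals to class $i$, ranked in arrival order. They share a route and never overtake one another. Therefore the jobs of one source that are waiting in a given class always have consecutive ranks.

Fix a source and a set of $\ell$ consecutive ranks. Along the ticks, the sum of $L_\alpha-1$ over these jobs is a martingale with at most $n\ell$ nonzero increments, each bounded by $C$. By the inequality of \citet{Burkholder73}, the $L^4$ norm of the maximum of a martingale is at most a constant times that of its square function. Here this is at most $C\sqrt\ell$.

Let $B_\ell$ be the supremum of $|\sum_\alpha(L_\alpha(t)-1)|$ over all times, all sources and all initial segments of the ranks $1,\dots,\ell$. An initial segment of $1,\dots,2^p$ is a disjoint union of dyadic intervals of distinct lengths, and there are $2^{p-l}$ such intervals of length $2^l$. Thus
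\[
\big(\E B_{2^p}^4\big)^{1/4}\le C\sum_{l=0}^p2^{(p-l)/4}\,2^{l/2}\le C2^{p/2}.
\]
So $\E B_\ell^4\le C\ell^2$ for every $\ell$. Splitting according to $M\in[2^{l-1}N,2^lN)$ and using $\E M^4\le CN^4$, we get
\[
\E B_M^2\le\sum_{l\ge1}C2^lN\;\Prob(M\ge2^{l-1}N)^{1/2}\le CN .
\]
Up to time $\tau$, every job in the network has rank at most $M$. Hence $[\vX_t]_k\le\widetilde X_k(t)+1+2nB_M$. By Cauchy--Schwarz and the third bound of Lemma \ref{lem:energy},
\[
\E\Big[(1+2nB_M)\int_0^\tau\pi_k(\vX_t)\,dt\Big]\le CN^{3/2}.
\]
Since $\bm\pi\ge\bm0$, inequality \eqref{eq:weighted} remains true with $[\vX_t]_k$ in place of $\widetilde X_k(t)$. Together with \eqref{eq:euler}, this proves (b).
\end{proof}

We can now estimate the marginal costs at an individual state. In the following theorem, $S$ is the set of long queues, and derivatives of $V$ are taken within $\R^S$.

\begin{theorem}\label{th:gradient}
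Let $S\subseteq[n]$ be nonempty, let $\vx$ be a state with $N=|\vx|\ge1$, and let $\delta>0$ satisfy
\begin{equation}\label{eq:scales}
x_i\ge(N/\delta)^4\quad(i\in S),\qquad |\vx-\vx_S|\le\delta^2/N .
\end{equation}
If $\dist_S(\vx)\ge\delta$, then $|y_i(\vx)-\partial_iV(\vx_S)|\le C\delta$ for all $i\in S$.
\end{theorem}

\begin{proof}
The hypotheses imply $N^{3/4}\le\delta\le x_i\le N$ for $i\in S$. We may assume that $N$ is large, since otherwise the claim follows by increasing $C$. Let $\bm p\in\R^S$ be the gradient of $V$ at $\vx_S$. Put $\omega=\delta^2/N$, so that $\sqrt N\le\omega\le\delta$.

Let $\mathcal B$ be the box of states $\vz$ that agree with $\vx$ outside $S$ and satisfy $|z_i-x_i|\le\delta/(4n)$ for $i\in S$. By Lemma \ref{lem:slack}(a) and \eqref{eq:scales}, $Z_i\le C\omega$ on $\mathcal B$ for $i\in S$. Let $\vze$ minimize
\[
F(\vz)=h(\vz)-\bm p^\top\vz+\tfrac\omega2\|\vz-\vx\|^2
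\]
over $\mathcal B$. We first prove the estimate at $\vze$, and then transfer it to $\vx$.

From $F(\vze)\le F(\vx)$, \eqref{eq:lip} and $|\bm p|\le CN$, we get $|\vze-\vx|\le CN/\omega\le C\sqrt N$. Thus $\vze\pm\ve_i\in\mathcal B$ for $i\in S$. The second difference of $F$ in direction $i$ is $Z_i+\omega\le C\omega$. Minimality of $\vze$ now gives, for $i\in S$,
\begin{equation}\label{eq:min}
Z_i(\vze)\ge-\omega,\qquad 0\le\Delta_{\ve_i}F(\vze)=y_i(\vze)-p_i+\omega\big(\zeta_i-x_i+\tfrac12\big)\le C\omega .
\end{equation}
For $i\notin S$ we have $|Z_i(\vze)|\le CN$ by Lemma \ref{lem:apriori}. Using \eqref{eq:scales}, we conclude that $\sum_i\zeta_iZ_i(\vze)\ge-C\delta^2$. Since $N^{3/2}\le\delta^2$, Lemmas \ref{lem:dual}, \ref{lem:value} and \ref{lem:slack}(b) yield
\[
\vy(\vze)^\top(\vz-\vze)\le V(\vz)-V(\vze)+C\delta^2\qquad(\vz\ge\bm0,\ |\vz|\le2N).
\]
Take $\vz=\vze\pm(\delta/2)\ve_i$ with $i\in S$. By Lemma \ref{lem:value} and \eqref{eq:scales}, projecting $\vz$ and $\vze$ onto $\R^S$ changes their values of $V$ by at most $C\delta^2$. Both projections are at distance less than $\delta$ from $\vx_S$, so they lie in its cell, where $V$ is quadratic. The right-hand side is therefore at most $\pm(\delta/2)p_i+C\delta^2$. Hence $|y_i(\vze)-p_i|\le C\delta$, and \eqref{eq:min} improves the distance bound to
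\[
|\vze-\vx|\le C\delta/\omega .
\]

The function $\phi=F-F(\vze)$ is nonnegative on $\mathcal B$, and its second differences along the coordinates in $S$ are at most $C\omega$. Whenever $\vz\pm t\ve_i\in\mathcal B$ for an integer $t$, it follows that
\[
\phi(\vz+t\ve_i)\le\phi(\vz+t\ve_i)+\phi(\vz-t\ve_i)\le2\phi(\vz)+C\omega t^2 .
\]
Move from $\vze$ to $\vx$ one coordinate at a time. All points involved lie in $\mathcal B$, because $\delta/\omega\le N^{1/4}$. We obtain $\phi(\vx)\le C\delta^2/\omega$. Finally, for $t=\lceil\delta/\omega\rceil$, the bound on the second differences gives
\[
0\le\phi(\vx\pm t\ve_i)\le\phi(\vx)\pm t\,\Delta_{\ve_i}\phi(\vx)+C\omega t^2 .
\]
So $|\Delta_{\ve_i}\phi(\vx)|\le C\delta$. As $\Delta_{\ve_i}\phi(\vx)=y_i(\vx)-p_i+\omega/2$, the proof is complete.
\end{proof}

Our main result turns this estimate into an exact statement about decisions.

\begin{theorem}\label{th:main}
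For every network with $\rho<1$, there is a constant $C_0$ such that the following hold at every state $\vx\ne\bm0$.
\begin{enumerate}
\item[{\bf (a)}] If $\dist(\vx)\ge C_0|\vx|^{4/5}$, then every optimal action at $\vx$ is an optimal fluid control at $\vx$. If also $\gamma>0$, both are unique and they are equal.
\item[{\bf (b)}] The same conclusions hold if $\min_ix_i\ge\epsilon|\vx|$ and $\dist(\vx)\ge C_0\,\epsilon^{-1/4}|\vx|^{3/4}$ for some $\epsilon>0$.
\item[{\bf (c)}] Suppose that $\dist_S(\vx)\ge C_0|\vx|^{4/5}$ and $|\vx-\vx_S|\le|\vx|^{3/5}$. Let $k,l$ be options of the same server that are visible in $S$. If $r_k(\vx_S)>r_l(\vx_S)$, then $R_k(\vx)>R_l(\vx)$, so no optimal action assigns this server to $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:scales} holds and that $\dist_S(\vx)\ge C_0\delta$, where $C_0\ge3$. For a visible class $k$, the state $\vx-\ve_k$ satisfies the hypotheses of Theorem \ref{th:gradient} with $2\delta$ in place of $\delta$. Its projection lies in the same cell as $\vx_S$. By \eqref{eq:index},
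\[
|R_k(\vx)-r_k(\vx_S)|\le C\delta ,
\]
with $C$ independent of $C_0$. This is trivially true for $k=0$ as well.

Now let $k,l$ be visible options of one server with $r_k(\vx_S)>r_l(\vx_S)$. On the cell, $r_k-r_l$ is one of finitely many nonzero linear forms, and its kernel belongs to $\mathcal H_S$. Hence $r_k(\vx_S)-r_l(\vx_S)\ge\dist_S(\vx)/C\ge C_0\delta/C$. For large enough $C_0$, this forces $R_k(\vx)>R_l(\vx)$.

Take $\delta=|\vx|^{4/5}$ to obtain (c). Here the first condition in \eqref{eq:scales} holds because $x_i\ge\dist_S(\vx)$ for $i\in S$. When $S=[n]$ all options are visible, so (a) follows, with uniqueness given by Lemma \ref{lem:ties}. For (b), take $S=[n]$ and $\delta=\epsilon^{-1/4}|\vx|^{3/4}$.
\end{proof}

The next corollary shows that a tree trained on fluid solutions, as in \citet{BK23}, is also being trained on the optimal policy of the stochastic network.

\begin{corollary}\label{cor:tree}
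Suppose that $\gamma>0$. There is a finite decision tree with hyperplane splits that, for every $N$, outputs the unique optimal action at all but a fraction $CN^{-1/5}$ of the states in $[N]^n$. The accuracy of any classifier on $[N]^n$ changes by at most $CN^{-1/5}$ when fluid labels are replaced by optimal actions.
\end{corollary}

\begin{proof}
The tree tests the hyperplanes of $\mathcal H$ in turn and labels each cell with its fluid control. The fraction of $[N]^n$ within distance $C_0(nN)^{4/5}$ of a fixed hyperplane is at most $CN^{-1/5}$. Theorem \ref{th:main}(a) applies at all states outside these neighborhoods.
\end{proof}

\subsection{Algorithm}
\label{sec:algorithm}

The constant in Corollary \ref{cor:tree} depends on the number of hyperplanes and on the weights in Lemma \ref{lem:slack}, and it may be very large. We now prove a bound that depends on neither. It has a weaker exponent, but its constant is polynomial in $\kappa$ and $1/\gamma$.

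\begin{theorem}\label{th:poly}
Let $N\ge1$ be an integer, let $\vxi$ be uniform on $[0,N]^n$, and let $\vx=\lceil\vxi\rceil$, which is uniform on $[N]^n$. Then
\[
\E\,|R_k(\vx)-r_k(\vxi)|\le KN^{3/4}\qquad(k\in[n]).
\]
If $\gamma>0$, the optimal fluid control at $\vxi$ is the unique optimal action at $\vx$ with probability at least $1-K/(\gamma N^{1/8})$.
\end{theorem}

\begin{proof}
Fix $k$ and put $\vx'=\vx-\ve_k$. Then $|\vx'-\vxi|\le n$. The coordinates of $\vx'$ are independent, and each is uniform on $\{a,\dots,a+N-1\}$ for some $a\in\{0,1\}$. By \eqref{eq:index}, the first claim follows once we show that $\E|y_i(\vx')-\partial_iV(\vxi)|\le KN^{3/4}$ for every $i$.

By Lemmas \ref{lem:dual} and \ref{lem:value}, all $\vz\in[0,2N]^n$ satisfy
\begin{equation}\label{eq:gap}
\vy(\vx')^\top(\vz-\vx')\le V(\vz)-V(\vx')+G,\qquad G=2V(\vx')-\vy(\vx')^\top\vx'+KN^{3/2}.
\end{equation}
Taking $\vz=\vx'$ shows that $G\ge0$. We claim that $\E G\le KN^{3/2}$. For $\vx'\ne\bm0$, convexity and homogeneity give
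\[
\sum_i\frac{x_i'}{|\vx'|}V(\vx'+\ve_i)\ge\Big(1+\frac1{|\vx'|}\Big)^2V(\vx'),\qquad\text{so}\qquad\sum_ix'_i\,\Delta_{\ve_i}V(\vx')\ge2V(\vx').
\]
The last inequality also holds at $\bm0$. For any function $w$ of one variable, summation by parts gives $|\sum_{\ell=a}^{a+N-1}\ell\,(w(\ell+1)-w(\ell))|\le2N\max|w|$. Applying this to $h-V$ along coordinate $i$ yields $|\E\,x'_i\Delta_{\ve_i}(h-V)(\vx')|\le KN^{3/2}$. The claim follows.

For $0<t\le N$, convexity gives
\begin{equation}\label{eq:secant}
0\le\frac{V(\vxi+t\ve_i)-V(\vxi)}t-\partial_iV(\vxi)\le\partial_iV(\vxi+t\ve_i)-\partial_iV(\vxi).
\end{equation}
The right-hand side has mean at most $Kt$. Indeed, $|\partial_iV|\le KN$ on $[0,2N]^n$, and the laws of $\vxi$ and $\vxi+t\ve_i$ are at total variation distance $t/N$. Take $t=N^{3/4}$ and $\vz=\vx'+t\ve_i$ in \eqref{eq:gap}. By Lemma \ref{lem:value}, replacing $\vx'$ by $\vxi$ in $V(\vx'+t\ve_i)-V(\vx')$ costs at most $KN$. Hence
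\[
\E\big(y_i(\vx')-\partial_iV(\vxi)\big)^+\le Kt+\frac{\E G+KN}{t}\le KN^{3/4}.
\]
Averaged over coordinate $i$, $y_i(\vx')$ and $\partial_iV(\vxi)$ become difference quotients of $h$ and $V$ with step $N$. Lemma \ref{lem:value} therefore gives $|\E y_i(\vx')-\E\,\partial_iV(\vxi)|\le K\sqrt N$. This bounds the negative part as well, and proves the first claim.

Now let $\gamma>0$, and let $\vd=\vd_k-\vd_l$ for distinct options of one server. Almost every line parallel to $\vd$ meets $\mathcal H$ in finitely many points. Along such a line, $t\mapsto\vd^\top\nabla V(\vz+t\vd)$ increases at rate at least $\gamma^2/K$ inside the cells, by Lemma \ref{lem:ties}. Between cells it can only jump upward. Its absolute value is thus at most $\theta$ only on an interval of length at most $K\theta/\gamma^2$. Integrating over these lines gives
\[
\Prob\big(|r_k(\vxi)-r_l(\vxi)|\le\theta\big)\le\frac{K\theta}{\gamma^2N}.
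\]
The two kinds of indices rank the options identically if all these gaps exceed $\theta$ and all errors are at most $\theta/2$. If each error has mean at most $\epsilon N$, Markov's inequality bounds the probability of a different ranking by
\begin{equation}\label{eq:fail}
K\Big(\frac{\epsilon N}{\theta}+\frac{\theta}{\gamma^2N}\Big)\le\frac{K\sqrt\epsilon}{\gamma}\qquad\text{for }\theta=\gamma N\sqrt\epsilon .
\end{equation}
Taking $\epsilon=KN^{-1/4}$ completes the proof.
\end{proof}

Theorem \ref{th:poly} reduces the search for an exact optimal action to the approximate evaluation of $V$. A uniform time grid suffices for this; see \citet{FS05} for more refined discretizations. For $T=2\kappa^6N$ and an integer $Q$, define
\begin{equation}\label{eq:lp}
\begin{aligned}
V_Q(\vz)=\min\quad&\frac{T}{2Q}\sum_{l=1}^Q\vc^\top(\vz_{l-1}+\vz_l)\\
\text{s.t.}\quad&\vz_l=\vz_{l-1}+\tfrac TQ(\bm A\vu_l+\vl),\quad\bm D\vu_l\le\ve,\quad\vu_l,\vz_l\ge\bm0,\qquad l\in[Q],\\
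&\vz_0=\vz,\quad\vz_Q=\bm0 .
\end{aligned}
\end{equation}
Algorithm \ref{alg:main} solves $n+1$ of these linear programs. Each has $O(nQ)$ variables and constraints.

\begin{algorithm}[ht]
\KwInput{The network, an integer $N$, a state $\vx\in[N]^n$, a perfect square $Q$.}
\KwOutput{An action at $\vx$.}
$t\leftarrow N/\sqrt Q$\\
\For{$i\in[n]$}{
$\hat y_i\leftarrow\big(V_Q(\vx+t\ve_i)-V_Q(\vx)\big)/t$
}
Assign each server to an option $k$ that minimizes $\vd_k^\top\hat\vy$.
\caption{Optimal actions of the stochastic network from fluid solutions.}
\label{alg:main}
\end{algorithm}

\begin{corollary}\label{cor:alg}
Suppose that $\gamma>0$ and $N\ge Q^2$. Algorithm \ref{alg:main} returns the unique optimal action at all but a fraction $K/(\gamma Q^{1/4})$ of the states in $[N]^n$.
\end{corollary}

\begin{proof}
An optimal trajectory from $\vz\in[0,2N]^n$ is empty by time $T$. Its linear interpolation on the grid is feasible for \eqref{eq:lp} and stays within $KT/Q$ of it. Hence $V(\vz)\le V_Q(\vz)\le V(\vz)+KN^2/Q$. With $\vx=\lceil\vxi\rceil$, Lemma \ref{lem:value} and the bound following \eqref{eq:secant} give
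\[
\E|\hat y_i-\partial_iV(\vxi)|\le K\Big(t+\frac Nt+\frac{N^2}{Qt}\Big)\le\frac{KN}{\sqrt Q}.
\]
By \eqref{eq:fail}, the output is the fluid control at $\vxi$ except with probability $K/(\gamma Q^{1/4})$. Since $N^{1/8}\ge Q^{1/4}$, Theorem \ref{th:poly} completes the proof.
\end{proof}

For an error fraction $\epsilon$, both the size of the linear programs and the required queue lengths are therefore polynomial in $\kappa$, $1/\gamma$ and $1/\epsilon$. The dependence is on the magnitudes of the parameters, not on their encoding lengths.

\subsection{Examples}
\label{sec:example}

The first example is the criss-cross network with the parameters used by \citet{BK23}. Server 1 processes Classes 1 and 2, and Server 2 processes Class 3. The routing is $\nu(1)=3$ and $\nu(2)=\nu(3)=0$, and
\[
\vc=\ve,\qquad\vl=(0.5,\,0.5,\,0),\qquad\bm\mu=(1.5,\,1,\,2).
\]
In the open orthant, the fluid policy of \citet{ABR95} serves Class 1 if $x_1>6x_3$ and Class 2 if $x_1<6x_3$. Here $\gamma=0$, because $\vc^\top\vd_1=0$. However, $\vc^\top\vd_2=-1$, so by Lemma \ref{lem:ties} Class 2 is not tied on any cell with Class 1 or with idling. Its index $-\partial_2V$ is thus negative, and Server 1 has a unique option of least index. By Theorem \ref{th:main}(a), the same rule is exactly optimal for Server 1 in the stochastic network at every state with $\dist(\vx)\ge C_0|\vx|^{4/5}$.

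The second example shows that a growing neighborhood of the hyperplanes must be excluded. The cause is the need for safety stocks, which is well known in tandem queues \citep{GHR03,Meyn05}. Take two servers in tandem, with $\nu(1)=2$, $\nu(2)=0$, $\bm\mu=(1,1)$, $\vl=\bm0$ and $\vc=(1,2)$. The cost rate is $(x_1+x_2)+x_2$, and neither term can decrease at a rate above one. Idling Server 1 until Class 2 is empty attains both bounds. Thus
\[
V(\vx)=\tfrac12(x_1+x_2)^2+\tfrac12x_2^2,\qquad r_1(\vx)=x_2 .
\]
The fluid policy idles Server 1 throughout the open quadrant, and $\dist(\vx)=\min(x_1,x_2)$.

\begin{proposition}\label{prop:lower}
In this network there is an $\epsilon>0$ with the following property. For every large even $N$, there is a state with $N/2\le|\vx|\le N$ and $x_2=\lceil\epsilon\sqrt N\rceil$ at which every optimal action serves Class 1. Hence the exponent in Theorem \ref{th:main}(a) cannot be replaced by any number below $1/2$.
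\end{proposition}

\begin{proof}
Put $B=\lceil\epsilon\sqrt N\rceil$. Suppose that $\vu^*$ can be chosen to idle Server 1 at all these states, and start the chain from $(N,0)$. Since $\eta=0$, \eqref{eq:cost} shows that the network empties in finite expected time.

Let $\tau$ be the time of the $(N/2)$th departure. Up to time $\tau$, Class 2 holds at most $B$ jobs. During this period Server 2 has expected busy time $N/2$; let $I$ be its expected idle time. For $\phi(\vx)=(B-x_2)^2$ and $x_2\le B$,
\[
\cL_{\vu}\phi=u_1+u_2-2(B-x_2)(u_1-u_2)\ge u_2-2B(1-u_2).
\]
As $\phi(\vX_\tau)\le\phi(\vX_0)$, Dynkin's formula gives $I\ge N/(4B)$.

For each $\ell\in[N]$, the expected busy time of Server 2 while $\ell$ jobs are present is one. At least $N/2$ jobs are present before time $\tau$. By \eqref{eq:cost},
\[
h(N,0)\ge\frac{N^2}2+\frac N2\,I\ge V(N,0)+\frac{N^2}{8B}.
\]
For small $\epsilon$ and large $N$, this contradicts Lemma \ref{lem:value}.
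\end{proof}

The same network shows that the exponent in Lemma \ref{lem:value} is sharp. From $(N,0)$, the number of departures by time $t$ is at most the minimum of two independent Poisson variables of mean $t$. Its mean is at most $t-\sqrt t/C$ for $t\ge1$, so $h(N,0)\ge V(N,0)+N^{3/2}/C$ for large $N$.

\section{Conclusions}
\label{sec:conclusion}

We proved that, away from finitely many hyperplanes through the origin, every optimal action of a Markovian multiclass queueing network is an optimal control of its fluid model. For generic costs, a decision tree that represents the fluid policy therefore gives the exact solution of the Markov decision process on a set of states of density one. We also showed that the agreement begins at polynomial queue lengths, where linear programming finds the exact optimal action at most states.

The best exponent in Theorem \ref{th:main}(a) lies between $1/2$ and $4/5$, and we have not determined it. Our results also leave open the decisions that involve a short queue, where safety stocks matter. The network may spend most of its time at such states, so the results do not imply that the fluid policy alone attains the optimal average cost. Finally, the proof of Lemma \ref{lem:slack} uses deterministic routes of bounded length, and we do not know whether the same exponents hold under Markovian routing with feedback.

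\appendix
\section{Proof of Lemma \ref{lem:apriori}}
\label{app:apriori}

The transition rates are bounded, the action sets are finite and the costs are nonnegative with linear growth. Hence $v_\beta$ is finite, satisfies $\beta v_\beta=\vc^\top\vx+\min_{\vu}\cL_{\vu}v_\beta$, and is attained by a stationary policy. Randomized and history-dependent policies do no better \citep{Sennott99}.

\paragraph{Monotonicity and the average cost.}
A network started from $\vx$ can imitate one started from $\vx+\ve_i$. It carries a fictitious job and idles whenever that job would be served. So $v_\beta(\vx)\le v_\beta(\vx+\ve_i)$.

Next, by randomization, give each class $k$ the fixed effort $[-\bm A^{-1}\vl]_k+(1-\rho)/n$ whenever it is nonempty. This is feasible. It produces a Jackson network in which each queue has stationary mean at most $n/(1-\rho)$. Averaging $v_\beta$ over this stationary distribution and using monotonicity gives $\beta v_\beta(\bm0)\le K$.

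\paragraph{An extra job.}
Run any stationary policy from $\vx$. Add a job in class $i$ that is served only when its server would otherwise idle, and do not count it in $\vX_t$. Let $\tau_1<\dots<\tau_p$, with $p\le n$, be its completion times, and let $\tau_0=0$.

The workload $[\bm W\vX_t]_j$ is nonnegative. Its drift is $[\bm W\vl-\bm D\vu]_j$, which is at most $\rho-1$ plus the indicator that server $j$ idles in the original system. While the extra job is in class $k$, the expected idle time of server $s(k)$ in that system is at most $1/\mu_k$. Dynkin's formula, applied to truncated stopping times, therefore gives
\begin{equation}\label{eq:stage}
\E(\tau_l-\tau_{l-1})\le K\big(1+\E|\vX_{\tau_{l-1}}|\big).
\end{equation}
Since $\E|\vX_{\tau_l}|\le|\vx|+|\vl|\,\E\tau_l$, induction gives $\E\tau_p\le C(1+|\vx|)$. Choosing a discount optimal policy, we obtain
\[
0\le v_\beta(\vx+\ve_i)-v_\beta(\vx)\le C(1+|\vx|)
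\]
uniformly in $\beta$. A diagonal argument shows that limits $(\eta,h)$ exist. Each of them satisfies \eqref{eq:acoe}, $0\le\eta\le K$, $h\ge h(\bm0)=0$ and $0\le y_i(\vx)\le C(1+|\vx|)$. In particular, \eqref{eq:cost} holds.

\paragraph{Polynomial constants.}
Now use a policy $\vu^*$ that attains the minimum in \eqref{eq:acoe}. We have $\E|\vX_t|\ge|\vx|-\Lambda t$. Taking $T=|\vx|/(2\Lambda)$ in \eqref{eq:cost} gives $h(\vx)\ge T(|\vx|/(2\kappa)-\eta)$. Hence $|\vx|^2\le K(1+h(\vx))$.

Add the extra job as before. Since $\cL h\le\eta$, Fatou's lemma gives $\E h(\vX_{\tau_l})\le h(\vx)+\eta\,\E\tau_p$. Therefore $\E|\vX_{\tau_l}|\le K\sqrt{1+h(\vx)+\E\tau_p}$. Summing \eqref{eq:stage} over $l$ yields the same bound for $\E\tau_p$. As $\E\tau_p$ is finite, it follows that
\[
\E\tau_p\le K\sqrt{1+h(\vx)} .
\]

Let $k(t)$ be the class of the extra job. The process $\vX_t+\ve_{k(t)}$ evolves under available actions. By \eqref{eq:acoe}, the drift of $y_{k(t)}(\vX_t)=h(\vX_t+\ve_{k(t)})-h(\vX_t)$ is at least $-\kappa$ before time $\tau_p$. Thus
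\[
y_i(\vx)\le\kappa\,\E\tau_p+\E\big[y_{k(t)}(\vX_t);\ \tau_p>t\big].
\]
The last integrand is at most $C$ times the sum of $1+|\vx|$ and the number of external arrivals by time $\tau_p$. This bound is integrable, so the last term vanishes as $t\to\infty$. Hence $y_i(\vx)\le K\sqrt{1+h(\vx)}$. It follows that adding one job increases $\sqrt{1+h}$ by at most $K$, and so $\sqrt{1+h(\vx)}\le K(1+|\vx|)$. \qed

\end{document}
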